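# Convex Bodies on Which All Maximal Monotone Operators Come from Equilibrium Problems in Hilbert Spaces and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the closed convex sets $C$ with nonempty interior in a real Hilbert space such that every maximal monotone operator with domain $C$ is generated by a bifunction satisfying the four standard conditions of equilibrium theory. There are exactly two kinds: the sets whose boundary segments all extend to lines and, in finite dimension only, the sets which contain no line and are polyhedral at every non-extreme point. As applications, we show that a bounded convex body in an infinite-dimensional Hilbert space has this property iff it is strictly convex, and that an octant of $\mathbb R^3$ has it while a wedge does not.

**Keywords** Equilibrium problem · Maximal monotone operator · Monotone bifunction · Resolvent · Strict convexity · Local polyhedrality

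## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [1] are usually studied under four conditions on the bifunction $f$, recalled as (A1)–(A4) in Sect. 2. These conditions yield a firmly nonexpansive resolvent [2], which is also the resolvent of a maximal monotone operator $A_f$ [3, 4]. Takahashi [5] used this fact to replace the bifunction on $C$ in a theorem of Liu [6] by an arbitrary maximal monotone operator $F$ with domain in $C$, and he remarked that this setting is more general. We ask whether anything is gained when the domain of $F$ is the constraint set $C$ itself.

In that case, the bifunction $\sup_{p\in Fx}\langle p,y-x\rangle$, studied by Aoyama, Kimura and Takahashi [3] and by Hadjisavvas and Khatibzadeh [7], generates $F$ and satisfies all the conditions except possibly the upper hemicontinuity (A3). A generating bifunction with all four properties is known to exist if $F=B+N_C$, where $B$ is maximal monotone and $C$ lies in the interior of its domain; see [2, Lemma 2.15] and Briceño-Arias [8, Propositions 2.3 and 2.7]. Bianchi, Hadjisavvas and Pini [9] represent general maximal monotone operators by saddle functions, which may take infinite values. We know of no published result which decides, for a given $C$, whether a bifunction satisfying (A1)–(A4) can always be found.

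In this paper, we answer this question for every closed convex set $C$ with nonempty interior, bounded or not, in any real Hilbert space $H$. Every maximal monotone operator with domain $C$ is generated by such a bifunction iff one of the following holds:

**(C1)** every nondegenerate segment in the boundary of $C$ is part of a line in the boundary of $C$;

**(C2)** $H$ is finite-dimensional, $C$ contains no line, and $C$ is polyhedral at each of its non-extreme points.

Condition (C1) says that $C$ is a cylinder over a strictly convex set. Condition (C2) recalls the role of polyhedra in the theorem of Gale, Klee and Rockafellar [10] on the continuity of convex functions. Here, however, polyhedrality stops helping as soon as $C$ contains a line or the dimension is infinite. For example, a half-ball has the property in $\mathbb R^n$ but not in $\ell^2$.

## 2 Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $U$. When a vector $\ell$ is used as a functional, we write $\ell(u)$ for $\langle \ell,u\rangle$. Operators are identified with their graphs. A *convex body* is a closed convex set with nonempty interior; it may be unbounded. For a closed convex set $C$, we denote its boundary by $\operatorname{bd}C$, its normal cone at $u$ by $N_Cu$, and the metric projection onto it by $P_C$. We put $\operatorname{cone}C=\{tu:t\ge0,\ u\in C\}$.

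A segment $[x,y]\subset C$ *extends beyond* $x$ iff $x+s(x-y)\in C$ for some $s>0$. A point $x\in C$ is *exposed* iff some $\ell\in H$ satisfies $\ell(u-x)>0$ for all $u\in C\setminus\{x\}$. In finite dimension, $C$ is *polyhedral at* $y\in C$ iff $\operatorname{cone}(C-y)$ is polyhedral. Equivalently, $C$ coincides with a polyhedron near $y$; see Klee [11].

For a nonempty closed convex set $D$ and $f:D\times D\to\mathbb R$, we consider the following conditions, required for all $x,y,z\in D$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Put
$$A_fx=\{p\in H: f(x,y)\ge\langle p,y-x\rangle,\ \forall y\in D\}$$
for $x\in D$, and $A_fx=\emptyset$ otherwise. By (A2), $A_f$ is monotone. We call $F$ an *equilibrium operator* iff $F=A_f$ for some $D$ and some $f$ satisfying (A1)–(A4). We call $C$ an *equilibrium domain* iff every maximal monotone operator with domain $C$ is an equilibrium operator.

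Let $F$ be maximal monotone and put
$$\Delta(x,p)=\sup\{\langle p-w^*,w-x\rangle:(w,w^*)\in F\}.$$
Then $\Delta\ge0$, with equality exactly on $F$, and $\Delta(x,p)+\langle x,p\rangle$ is the convex function of Fitzpatrick [12]. By definition,
$$\langle p-q,y-x\rangle\le\Delta(x,p),\qquad\forall (y,q)\in F.\tag{1}$$
Convexity at the midpoint of $(x,p)$ and $(y,q)$ gives the following known inequality (cf. [13]):
$$\langle p-q,y-x\rangle\le2\Delta(x,p)+2\Delta(y,q),\qquad\forall x,y,p,q\in H.\tag{2}$$

We use three classical results.

**Lemma 2.1** ([14]) *If $F$ is maximal monotone, then the interior of $\operatorname{conv}(\operatorname{dom}F)$ is contained in $\operatorname{dom}F$.*

**Lemma 2.2** ([15, Theorem 35.1]) *A finite concave-convex function on a product of two relatively open, finite-dimensional convex sets is continuous.*

**Lemma 2.3** ([16]) *A nonempty bounded closed convex subset of $H$ is the closed convex hull of its exposed points.*

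Part (i) of the next lemma is standard, and part (ii) is a local form of an argument going back to [11].

**Lemma 2.4** *Let $\dim H<\infty$ and let $C$ be nonempty, closed and convex.*

(i) *If $C$ contains no line, then $C$ has an extreme point, and there are $a\in H$ and $c\in\mathbb R$ with $\|w\|\le a(w)+c$ on $C$.*

(ii) *If $C$ is not polyhedral at some non-extreme point, then $\operatorname{cone}(C-y)$ is not closed for some non-extreme point $y$.*

*Proof* (i) For the extreme point, see [15, Sect. 18]. The recession cone is pointed, so some $a$ satisfies $a(v)>\|v\|$ for all nonzero recession directions $v$. Then $\|w\|-a(w)$ is bounded above on $C$.

(ii) Among the non-extreme points at which $C$ is not polyhedral, choose $y$ so that the lineality space $L$ of $K=\operatorname{cone}(C-y)$ has maximal dimension. Let $v\in K\setminus L$. For small $s>0$, the point $y+sv$ is a non-extreme point of $C$, and
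$$\operatorname{cone}(C-y-sv)=K+\mathbb Rv=\operatorname{cone}(K-v).$$
This cone has a larger lineality space, so it is polyhedral. If $K$ were closed, then $K\cap L^\perp$ would have a compact base which is polyhedral at each of its points. The extreme points of this base could not accumulate, so it would be a polytope. Then $K$ would be polyhedral, a contradiction. □

## 3 Characterization Theorems

We first show that (C1) and (C2) are sufficient. The bifunction will be obtained from the Fitzpatrick function with a variable weight. The weight is built from the parts of a convex set, in the sense of [17].

**Lemma 3.1** *Let $C$ be nonempty, closed and convex. There is $\theta:C\to\,]0,1/2]$ with the following property. If $x\ne z$ are in $C$ and $x_t=x+t(z-x)$, then, as $t\downarrow0$, we have $\theta(x_t)\to\theta(x)$ if $[x,z]$ extends beyond $x$, and $\theta(x_t)\to0$ otherwise.*

*Proof* For $x,a\in C$, put
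$$\kappa(x,a)=\max\{s\in[0,1/2]:x\in sa+(1-s)C\}.$$
The admissible pairs $(x,s)$ form a closed convex set. Hence $\kappa(\cdot,a)$ is concave and upper semicontinuous, and so it is continuous on every segment of $C$.

Write $a\preceq x$ iff $\kappa(x,a)>0$, that is, iff $[x,a]$ extends beyond $x$. This relation is reflexive and transitive. Choose one representative from each class of the equivalence relation $a\preceq x\preceq a$. Put $\theta(x)=\kappa(x,a)$, where $a$ represents the class of $x$.

The points $x_t$, $0<t<1$, have a common representative $a$. Thus $\theta(x_t)\to\kappa(x,a)$. If $[x,z]$ extends beyond $x$, then $a$ also represents $x$. If it does not, then $\kappa(x,a)=0$, since otherwise $x_{1/2}\preceq a\preceq x$. □

Let $F$ be maximal monotone with closed convex domain $C$. For $x,y\in C$, define
$$h(x,y)=\sup_{p\in H}\{\langle p,y-x\rangle-\Delta(x,p)\},$$
$$m(x,y)=\inf\{\langle q,y-x\rangle:q\in F(x+t(y-x)),\ 0<t\le1\}.$$
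The function $h$ is a partial conjugate of the Fitzpatrick function, as in [9]. It is concave in $x$, and convex and lower semicontinuous in $y$. By (1),
$$\langle p,y-x\rangle\le h(x,y)\le\langle q,y-x\rangle,\qquad\forall p\in Fx,\ q\in Fy.\tag{3}$$
So $h$ is finite and $h(x,x)=0$. By monotonicity, $m$ is finite, and $\langle q_t,y-x\rangle\to m(x,y)$ as $t\downarrow0$ for any choice of $q_t\in F(x+t(y-x))$. In particular, $m(x,x+s(y-x))=s\,m(x,y)$ for $0<s\le1$.

**Lemma 3.2** *If $h\ge m$ on $C\times C$, then $F=A_f$ for some $f:C\times C\to\mathbb R$ satisfying* (A1)–(A4).

*Proof* Take $\theta$ from Lemma 3.1 and put
$$f(x,y)=\frac{h\big(x,x+\theta(x)(y-x)\big)}{\theta(x)}=\sup_{p\in H}\Big\{\langle p,y-x\rangle-\frac{\Delta(x,p)}{\theta(x)}\Big\}.$$
Then $f$ is finite, $f\ge m$, and (A1) and (A4) hold. Condition (A2) follows from (2), since $\theta\le1/2$. We have $F\subset A_f$, so $F=A_f$ by maximality.

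To prove (A3), let $x,y,z\in C$ with $z\ne x$, and put $x_t=x+t(z-x)$. Suppose first that $x'=x+s(x-z)\in C$ for some $s>0$. The pair $\big(x,x+\theta(x)(y-x)\big)$ lies in the relative interior of $[x',z]\times\operatorname{conv}\{x',z,y\}$. Lemmas 2.2 and 3.1 then give $f(x_t,y)\to f(x,y)$.

Otherwise, $\theta(x_t)\to0$. Fix $s\in\,]0,1]$, put $y_s=x+s(y-x)$, and take $q\in Fy_s$ and $q'\in Fz$. With $c_t=(1-s)t/(1-t)$, we have
$$s(y-x_t)=(y_s-x_t)+c_t(z-x_t).$$
Hence (1) gives, for every $p\in H$,
$$s\langle p,y-x_t\rangle\le\langle q,y_s-x_t\rangle+c_t\langle q',z-x_t\rangle+(1+c_t)\Delta(x_t,p).$$
For small $t$ we have $1+c_t\le s/\theta(x_t)$, and therefore
$$sf(x_t,y)\le\langle q,y_s-x_t\rangle+c_t\langle q',z-x_t\rangle .$$
Thus $\limsup_{t\downarrow0}f(x_t,y)\le\langle q,y-x\rangle$. Taking the infimum over $s$ and $q$, we obtain
$$\limsup_{t\downarrow0}f(x_t,y)\le m(x,y)\le f(x,y).\qquad\square$$

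**Theorem 3.1** *Let $C$ be a convex body in $H$ satisfying* (C1) *or* (C2). *Then every maximal monotone operator $F$ with domain $C$ equals $A_f$ for some $f:C\times C\to\mathbb R$ satisfying* (A1)–(A4).

*Proof* By Lemma 3.2 and a translation, it suffices to prove $h(0,d)\ge\mu:=m(0,d)$ when $0,d\in C$ and $d\ne0$. Choose $p_t\in F(td)$ for $0\le t\le1$.

If $[0,d]$ extends beyond $0$, then the finite concave function $t\mapsto h(td,d)$ is continuous at $0$. By (3), $h(td,d)\ge(1-t)\mu$ for $0<t\le 1$, and the claim follows.

It remains to treat the case $d/2\in\operatorname{int}C$ and the case (C2). Let $K=\operatorname{cone}(C-d/2)$ and let $L$ be its lineality space, which is closed in both cases. Then $d\in L$ and $C\subset K$. For $v\in L$, choose $s>0$ with $u=d/2+sv\in C$, and take $q\in Fu$. For $0<t\le1/2$, monotonicity gives
$$s\langle p_t,v\rangle\le\langle q,u-td\rangle-(1/2-t)\mu .$$
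By the uniform boundedness principle, $\{P_Lp_t:0<t\le1/2\}$ is bounded. Let $b$ be a weak limit along a sequence $t\downarrow0$. Passing to the limit in $\langle w^*-p_t,w-td\rangle\ge0$, we obtain
$$\langle b,d\rangle=\mu,\qquad\langle w^*-b,w\rangle\ge0\quad\text{for all }(w,w^*)\in F\text{ with }w\in L.\tag{4}$$
If $d/2\in\operatorname{int}C$, then $L=H$ and $\Delta(0,b)=0$. Hence $h(0,d)\ge\mu$.

Now assume (C2). The cone $K$ is polyhedral, so there is $\eta\in H$ which vanishes on $L$ and is positive on $K\setminus L$. Fix $\varepsilon>0$. We claim that, for some $N$,
$$\langle w^*-b+N\eta,w\rangle\ge-\varepsilon\quad\text{for all }(w,w^*)\in F\text{ with }\|w\|\le1.\tag{5}$$
Otherwise, there are $(w_k,w_k^*)\in F$ with $\|w_k\|\le1$ and $\langle w_k^*-b+k\eta,w_k\rangle<-\varepsilon$. Since $\langle w_k^*,w_k\rangle\ge\langle p_0,w_k\rangle$, we have $\eta(w_k)\to0$. Passing to a subsequence, we get
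$$w_k\to w\in C\cap L,\qquad\limsup_{k\to\infty}\langle w_k^*,w_k\rangle\le\langle b,w\rangle-\varepsilon.\tag{6}$$
The lower bound $\langle p_0,w_k\rangle$ also shows that $w\ne0$. Thus $w/2$ is not extreme, and $C$ is polyhedral at $w/2$. We can therefore write
$$w_k/2=(1-\tau_k)\,w/2+\tau_kz_k,$$
where $0\le\tau_k\to0$ and the points $z_k$ lie in a fixed polytope contained in $C$. Monotonicity at the vertices of this polytope gives $\langle w_k^*,w_k-z_k\rangle\ge-M$ for a constant $M$. Taking $q\in F(w/2)$, we obtain
$$\tfrac12\langle w_k^*,w_k\rangle\ge(1-\tau_k)\langle q,w_k-w/2\rangle-M\tau_k\to\tfrac12\langle q,w\rangle.$$
By (4), $\langle q,w\rangle\ge\langle b,w\rangle$. This contradicts (6) and proves (5).

If $(w,w^*)\in F$ and $\|w\|>1$, then $\langle w^*,w\rangle\ge\langle q,w\rangle$ for $q\in F(w/\|w\|)$. So (5) implies
$$\langle w^*-b+N\eta,w\rangle\ge-\varepsilon(1+\|w\|),\qquad\forall(w,w^*)\in F.$$
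Take $a$ and $c$ from Lemma 2.4(i), and put $p=b-N\eta-\varepsilon a$. Then $\Delta(0,p)\le\varepsilon(1+c)$ and $\langle p,d\rangle=\mu-\varepsilon a(d)$. Letting $\varepsilon\downarrow0$, we obtain $h(0,d)\ge\mu$. □

Next, we turn to necessity. All our counterexamples come from the following lemma.

**Lemma 3.3** *Let $C$ be a convex body which is not a half-space. Let $[0,d]\subset\operatorname{bd}C$ and $\ell(d)>0$. Let $V:\operatorname{bd}C\to H$ be monotone, with $V(td)=0$ for $0<t<1$. Suppose that a monotone set $\{(w_k,w_k^*):k\in\mathbb N\}\subset\operatorname{int}C\times H$ satisfies:*

(a) *for each $u\in\operatorname{bd}C$, $\langle w_k^*-Vu,w_k-u\rangle\ge0$ for all but finitely many $k$;*

(b) *$\langle w_k^*,w_k\rangle\le-\ell(w_k)$ for all $k$;*

(c) *$d\in\overline{\operatorname{conv}}\{w_k:k\in\mathbb N\}$.*

*Then $C$ is not an equilibrium domain.*

*Proof* Each $u\in\operatorname{bd}C$ has a nonzero normal $n$, and $\langle n,u-w_k\rangle>0$ for all $k$. By (a), a large multiple $n_u$ of $n$ satisfies
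$$\langle w_k^*-Vu-n_u,w_k-u\rangle\ge0,\qquad\forall k\in\mathbb N.$$
Hence the set
$$\{(w_k,w_k^*):k\in\mathbb N\}\cup\{(u,Vu+n_u+n):u\in\operatorname{bd}C,\ n\in N_Cu\}$$
is monotone. Let $F$ be a maximal monotone extension of it.

We show that $\operatorname{dom}F=C$. If $v\notin C$, then testing with $u=P_Cv$ and $n=s(v-u)$, $s\to\infty$, shows that $Fv=\emptyset$. Suppose that some $z\in\operatorname{int}C$ is not in $\operatorname{conv}(\operatorname{bd}C)$. Then every line through $z$ contains a ray of $C$ starting at $z$. The recession cone $R$ of $C$ therefore satisfies $R\cup(-R)=H$, so it contains a half-space. This is impossible, since $C$ is neither a half-space nor $H$. Hence $\operatorname{conv}(\operatorname{bd}C)=C$, and Lemma 2.1 gives $\operatorname{dom}F=C$.

Suppose that $F=A_f$, where $f$ satisfies (A1)–(A4) on $D\times D$. Then $C\subset D$. By (A2) and (b),
$$f(0,w_k)\le-f(w_k,0)\le\langle w_k^*,w_k\rangle\le-\ell(w_k).$$
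By (A4) and (c), it follows that $f(0,d)\le-\ell(d)<0$. On the other hand, for $0<t<1$, the vector $n_{td}\in F(td)$ is orthogonal to $d$. Hence $f(td,d)\ge0$, which contradicts (A3). □

We apply Lemma 3.3 in two ways. In the first, the points $w_k$ go to infinity.

**Lemma 3.4** *Let $C$ be a convex body and let $E$ be its intersection with a supporting hyperplane. If $E$ is nonempty, is not an affine subspace and has no exposed point, then $C$ is not an equilibrium domain.*

*Proof* Note that $C$ is not a half-space. Take $z_0$ in the affine hull of $E$ but not in $E$, and translate so that $P_Ez_0=0$. Then $\ell=-z_0$ is nonnegative on $E$, and $\ell(d)>0$ for some $d\in E$. Choose $\eta\ne0$ with $\eta\ge0$ on $C$ and $E=\{u\in C:\eta(u)=0\}$.

We first show that
$$d\in\overline{\operatorname{conv}}\{w\in E:\|w\|>j(1+\ell(w))\},\qquad\forall j\in\mathbb N.\tag{7}$$
If this fails for some $j$, then separation gives $\zeta\in H$ such that $\|w\|\le j(1+\ell(w))$ whenever $w\in E$ and $\zeta(w-d)\le1$. For any $w\in E$, put $s=\max\{1,\zeta(w-d)\}$ and apply this bound to $d+(w-d)/s$. We obtain
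$$\|w\|\le c_1(s+\ell(w)),$$
with $c_1$ independent of $w$. When $s=1$, this bounds $|\zeta(w-d)|$ by a constant multiple of $1+\ell(w)$. So, in all cases,
$$s\le\zeta(w-d)+c_2(1+\ell(w))$$
for a constant $c_2$. Consequently $\|w\|\le a(w)+c$ on $E$ for some $a$ and $c$. The set $\{w\in E:a(w)\le1\}$ is then bounded and contains $0$. By Lemma 2.3, it has an exposed point $x$ with $a(x)<1$. By convexity, $x$ is exposed in $E$, a contradiction. This proves (7).

For each $j$, choose finitely many points of the set in (7) whose convex hull is at distance less than $1/j$ from $d$. Fix $z\in\operatorname{int}C$, and replace each chosen point $w$ by $w+s(d-w)+s^2(z-w)$ with $s>0$ small. The new point lies in $\operatorname{int}C$. At it, $\ell$ is at least $s\ell(d)/2$, while $\eta$ equals $s^2\eta(z)$. Put $\chi(u)=1+\|u\|$ and list the new points in order of $j$. We obtain $\{w_k\}\subset\operatorname{int}C$ satisfying (c) and, with $\chi_k=\chi(w_k)$,
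$$\chi_k\to\infty,\qquad \ell(w_k)/\chi_k\to0,\qquad 0<\eta(w_k)\chi_k^2\le\ell(w_k)/2.\tag{8}$$

Put $g(R)=-R\ell-R^2\eta$ for $R\ge0$. On $W=\{u\in H:\ell(u)\ge0,\ \eta(u)\ge0\}$, define
$$Su=g(\chi(u))+\big(\ell(u)+2\eta(u)\chi(u)\big)\frac{u}{\|u\|},$$
where the last term is $0$ for $u=0$. For $u\in W$, the function
$$v\mapsto\ell(u)\chi(v)-\ell(v)\chi(u)+\eta(u)\chi(v)^2-\eta(v)\chi(u)^2$$
is convex, vanishes at $u$, and has the subgradient $Su$ there. The expression is antisymmetric in $(u,v)$, so $S$ is monotone on $W$. Put $w_k^*=Sw_k$. By (8),
$$\langle w_k^*,w_k\rangle=-\ell(w_k)+\eta(w_k)\chi_k(\chi_k-2)\le-\ell(w_k)/2.$$
Thus (b) holds with $\ell/2$ in place of $\ell$.

For $u\in\operatorname{bd}C$, let $R(u)$ maximize $\langle g(R),u\rangle$ over $R\ge0$. A maximizer exists, because either $\eta(u)>0$, or $\eta(u)=0$ and $\ell(u)\ge0$. When $\ell(u)=\eta(u)=0$, we choose $R(u)=\chi(u)$. Put $Vu=g(R(u))$. The maximizing property makes $V$ monotone, and $V(td)=0$ for $0<t<1$.

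It remains to verify (a). If $\ell(u)=\eta(u)=0$, then $Vu=Su$, and (a) follows from the monotonicity of $S$. For any other $u\in\operatorname{bd}C$, we use (8) and $Vu\in\operatorname{span}\{\ell,\eta\}$ to get
$$\langle w_k^*-Vu,w_k-u\rangle=\chi_k\ell(u)+\chi_k^2\eta(u)+o(\chi_k).$$
This tends to $+\infty$, since either $\eta(u)>0$, or $\eta(u)=0$ and $\ell(u)>0$. Lemma 3.3 now applies. □

In the second application, the points $w_k$ remain bounded.

**Lemma 3.5** *Let $C$ be a convex body with $[0,d]\subset\operatorname{bd}C$ and $d\ne0$. Suppose that $C\setminus\{0\}$ is the union of an increasing sequence of bounded closed convex sets $Q_k$. Suppose also that there are $v_n\in C$ with $v_n\rightharpoonup d$ such that, for each $k$,*
$$Q_k\cap\{tv_n:t>0\}=\emptyset\quad\text{for all sufficiently large }n.\tag{9}$$
*Then $C$ is not an equilibrium domain.*

*Proof* The set $C\setminus\{0\}$ is convex, so $0$ is an extreme point. Hence $C$ is not a half-space, and (9) holds with the whole line $\mathbb Rv_n$ in place of the ray. Put $\ell=d$. Let $Vu=-d$ if $\ell(u)\le0$, and $Vu=0$ otherwise. Then $V$ is monotone.

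Suppose that $(w_i,w_i^*)$ has been chosen for $i<k$. Take $j\ge k$ such that $Q_j$ contains $d,w_1,\dots,w_{k-1}$. Take $n\ge k$ with $v_n\ne0$ and $Q_j\cap\mathbb Rv_n=\emptyset$. Since $Q_j$ is weakly compact, it is at positive distance from this line. Since it is bounded, we can choose $w_k\in\operatorname{int}C$ with $\|w_k-v_n\|<1/k$ and $Q_j\cap\mathbb Rw_k=\emptyset$. Separation gives $\xi\in H$ with $\xi(w_k)=0$ and $\xi\le-1$ on $Q_j$.

Put $w_k^*=-d+t\xi$ with $t>0$. For $u\in Q_j$ and $p\in H$,
$$\langle w_k^*-p,w_k-u\rangle\ge t-\|d+p\|\,\|w_k-u\|.$$
Choose $t$ so large that this is nonnegative for all pairs $(u,p)=(u,Vu)$ with $u\in Q_j\cap\operatorname{bd}C$, and for the pairs $(w_i,w_i^*)$ with $i<k$.

The resulting sequence is monotone. We have $\langle w_k^*-V0,w_k\rangle=0$, and every other boundary point belongs to all sufficiently late $Q_j$. Thus (a) and (b) hold. Since $w_k\rightharpoonup d$, (c) holds as well, and Lemma 3.3 applies. □

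**Theorem 3.2** *A convex body $C$ in a real Hilbert space $H$ is an equilibrium domain iff it satisfies* (C1) *or* (C2).

*Proof* Sufficiency is Theorem 3.1. Assume that both conditions fail. Take a segment violating (C1) and a supporting hyperplane at its midpoint. The intersection $E$ of this hyperplane with $C$ is not an affine subspace. By Lemma 3.4, we may assume that $E$ has an exposed point. This point is extreme in $C$, so $C$ contains no line. We verify the hypotheses of Lemma 3.5 in two cases.

*Case 1: $\dim H<\infty$.* Since (C2) fails, Lemma 2.4(ii) gives a non-extreme point $d$ such that $K=\operatorname{cone}(C-d)$ is not closed. Let $L$ be the lineality space of $K$. Then $\Phi=C\cap(d+L)$ is a proper closed face of $C$, and it has an extreme point. Translate this point to $0$. Then
$$d\ne0,\qquad[0,d]\subset\Phi=C\cap L\subset\operatorname{bd}C,\qquad C\subset K.$$
Define
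$$R_k=\operatorname{conv}\{u\in C\cap kU:\operatorname{dist}(u,L)\ge1/k\},$$
$$Q_k=\operatorname{conv}\big(R_k\cup\{u\in\Phi:1/k\le\|u\|\le k\}\big),$$
starting from an index for which $R_k\ne\emptyset$. Since $0$ is extreme in $C$, the compact convex sets $Q_k$ increase to $C\setminus\{0\}$.

Since $\Phi$ is a face, the compact convex set $R_k$ misses $L$. Hence $K_k=L+\operatorname{cone}R_k$ is a closed subcone of $K$, and it contains $Q_k$. As $K$ is not closed, there is a vector in $K\setminus K_k$. Adding a small positive multiple of it to $d$, we obtain $v_k\in C\setminus K_k$ with $\|v_k-d\|<1/k$. These points satisfy (9).

*Case 2: $\dim H=\infty$.* Translate the exposed point of $E$ to $0$. Choose $\eta\ne0$ with $\eta\ge0$ on $C$ and $E=\{u\in C:\eta(u)=0\}$, and a unit vector $\ell$ which is positive on $E\setminus\{0\}$. Fix $y\in E\cap U$ with $y\ne0$.

Let $\{e_n\}$ be orthonormal, let $u_n$ maximize $e_n$ on $E\cap U$, and put $\rho_n=e_n(u_n)\ge0$. Passing to a subsequence, we may assume that $\rho_n\to\rho$ and $u_n\rightharpoonup\bar u\in E$. For a number $\varepsilon>0$ specified below, put
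$$S_k=\{u\in C\cap kU:\eta(u)\ge1/k,\ \ e_n(u)\le\varepsilon\eta(u)\ \ \forall n\ge k\},$$
$$T_k=\{u\in E\cap kU:\ell(u)\ge1/k,\ \ e_n(u)\le\varepsilon\ell(u)\ \ \forall n\ge k\},$$
and $Q_k=\operatorname{conv}(S_k\cup T_k)$. These sets are convex and weakly compact. Since $e_n\rightharpoonup0$ and $0$ is extreme, the sets $Q_k$ increase to $C\setminus\{0\}$.

Suppose that $\rho>0$. Put
$$\varepsilon=\rho/4,\qquad v_n=(u_n+y)/2,\qquad d=(\bar u+y)/2\in E\setminus\{0\}.$$
Then $v_n\rightharpoonup d$ and $e_n(v_n)\to\rho/2$. So $e_n(v_n)>\varepsilon\ge\varepsilon\ell(v_n)$ for large $n$, and the ray through $v_n$ then misses $T_k$ if $n\ge k$. This ray lies in $\{\eta=0\}$, which meets $Q_k$ only in $T_k$. Hence (9) holds.

Suppose that $\rho=0$. Take a ball $z+rU\subset C$ with $r>0$, and put $d=y$ and $\varepsilon=r/(2\eta(z))$. Choose $s_n\in\,]0,1[$ with $s_n\to0$ and $(\rho_n+|e_n(d)|)/s_n\to0$. Put
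$$v_n=(1-s_n)d+s_n(z+re_n).$$
Then $v_n\to d$ and
$$\frac{e_n(v_n)-\varepsilon\eta(v_n)}{s_n}\to\frac r2.\tag{10}$$
On the other hand, $e_n(u)-\varepsilon\eta(u)\le k\rho_n$ for all $u\in Q_k$ and $n\ge k$. Since $Q_k$ is closed and misses $0$, there is $t_k>0$, independent of $n$, such that $t>0$ and $tv_n\in Q_k$ imply $t\ge t_k$. For such $n\ge k$, the left side of (10) is at most $k\rho_n/(t_ks_n)$, which tends to $0$. This can happen for only finitely many $n$, so (9) holds.

In all cases, Lemma 3.5 shows that $C$ is not an equilibrium domain. □

The use of a weakly null sequence in Case 2 is adapted from the usual construction of continuous convex functions which are unbounded on a ball; see [18].

## 4 Applications

The iterations in [5] use $F$ only through its resolvents, so we first restate Theorem 3.2 for these. For $f$ satisfying (A1)–(A4) on $D\times D$ and $r>0$, the resolvent of $f$ maps $x\in H$ to the unique $z\in D$ with
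$$f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in D.$$
It equals $(I+rA_f)^{-1}$; see [4] or [5, Lemma 4.3].

**Theorem 4.1** *Let $C$ be a convex body in $H$ and let $r>0$. If* (C1) *or* (C2) *holds, then every firmly nonexpansive mapping of $H$ onto $C$ is the resolvent for $r$ of a bifunction satisfying* (A1)–(A4). *Otherwise, some firmly nonexpansive mapping of $H$ onto $C$ has a fixed point and is not the resolvent of any such bifunction, for any parameter.*

*Proof* By Minty's theorem [19], the firmly nonexpansive mappings of $H$ onto $C$ are exactly the mappings $(I+rF)^{-1}$ with $F$ maximal monotone and $\operatorname{dom}F=C$. Such a mapping is the resolvent of $f$ for $s>0$ iff $F=A_{(s/r)f}$. So Theorem 3.2 gives everything except the fixed point.

Adding $\langle p,y-x\rangle$ to $f$ preserves (A1)–(A4) and adds $p$ to $A_f$. We may therefore subtract one of its values from a counterexample $F$. The resulting operator has a zero, which is a fixed point of its resolvent. □

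Next, we work out the answer for common constraint sets.

**Theorem 4.2** *Let $C$ be a convex body in $H$.*

(i) *If $\dim H=\infty$ and $C$ contains no line, in particular if $C$ is bounded, then $C$ is an equilibrium domain iff it is strictly convex.*

(ii) *If $C$ is a finite intersection of closed half-spaces, then it is an equilibrium domain iff it contains no line, or it is $H$, a half-space, or a slab between two parallel hyperplanes.*

(iii) *If $\dim H<\infty$ and $C$ is a cone containing no line, then it is an equilibrium domain iff it is polyhedral.*

(iv) *If $\dim H\le2$, then $C$ is an equilibrium domain.*

*Proof* Part (i) is immediate from Theorem 3.2.

In (ii), if $C$ contains no line, then $\dim H<\infty$ and (C2) holds. Otherwise, only (C1) is possible. It requires every facet to be a whole hyperplane, which forces the facets to be parallel and leaves the three listed sets.

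In (iii), (C1) can hold only if $\dim H\le1$, and then $C$ is polyhedral. Condition (C2) says that a compact base of $C$ is polyhedral at each of its points, that is, a polytope.

In (iv), a set containing a line satisfies (C1). A set containing no line satisfies (C2), since it coincides with a half-plane near each non-extreme boundary point. □

In particular, the second-order cones in dimension at least three and the cones of positive semidefinite matrices of order at least two are not equilibrium domains. For a wedge, the data of Lemma 3.3 are simple.

*Example 4.1* Let $C=\{u\in\mathbb R^3:u_2\ge0,\ u_3\ge0\}$ and $d=\ell=(0,1,0)$. On $\operatorname{bd}C$, put $Vu=(0,-1-|u_1|,0)$ if $u_2=0$, and $Vu=0$ otherwise. This is a selection of $N_C$, so it is monotone. For $k\in\mathbb N$ and both signs, take
$$w=(\pm k,1,1/k),\qquad w^*=(\pm1,-k-1,0).$$
These pairs form a monotone set, and $\langle w^*,w\rangle=-1=-\ell(w)$. The number $\langle w^*-Vu,w-u\rangle$ equals $|u_1|\mp u_1$ if $u_2=0$, and $(k+1)u_2-1\mp u_1$ if $u_2>0$. The midpoints $(0,1,1/k)$ tend to $d$. Thus (a)–(c) hold, and $C$ is not an equilibrium domain.

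*Remark 4.1* Let $C$ lie in a closed subspace $M$. A maximal monotone operator with domain $C$ has the form $F_M+M^\perp$, where $F_M$ is maximal monotone in $M$, and conversely. A bifunction on $C\times C$ generates $F_M+M^\perp$ in $H$ iff it generates $F_M$ in $M$. The contradiction in Lemma 3.3 uses only the values of $f$ on $C\times C$. Hence Theorem 3.2, read in the closed affine hull of $C$, applies whenever $C$ has nonempty interior there. In particular, it decides the question for every nonempty finite-dimensional closed convex set.

## 5 Concluding Remarks

(1) If a convex body $C$ satisfies neither (C1) nor (C2), then the operator setting of [5] is strictly wider than the bifunction setting, even for operators which have domain $C$ and possess a zero. If $C$ satisfies one of these conditions, then any gain comes from operators whose domain is a proper subset of $C$.

(2) Our counterexamples contradict (A3) already for $z=y$. Theorem 3.2 is therefore unchanged if (A3) is weakened to this case.

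(3) Being an equilibrium domain is neither a local property nor stable under products. The wedge in Example 4.1 coincides with a polytope near each of its points, and it is the product of a line and a quadrant. All of these are equilibrium domains.

(4) We do not treat infinite-dimensional sets with empty interior in their closed affine hull, such as the positive cone of $\ell^2$. Lemma 3.3 needs a nonzero normal at every boundary point, which such sets may lack.
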